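# Approximated MLC Segmentation with Interleaf Collision and Minimum Separation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In radiation therapy planning, a fluence matrix is approximated by a sum of fields shaped by a multileaf collimator (MLC), subject to a bound on the delivery time and to bounds on the entries. Kalinowski showed that, under the interleaf collision constraint, minimizing the total change is dual to a minimum cost flow problem. We extend this theorem to separable convex piecewise linear costs and to all constraints given as implications between leaf positions. We then treat a constraint outside this class: each row of a field is either closed or at least $\lambda$ bixels wide. Connected fields, overtravel limits and a minimum overlap of at most $\lambda$ may be required as well. For every feasible instance we find, in polynomial time, a plan that meets the delivery time and differs by at most one unit per bixel from a matrix that respects the bounds and costs at most the optimum. Unless P = NP, this unit cannot be saved: the problem is strongly NP-hard for every fixed $\lambda\ge2$, and deciding feasibility is strongly NP-complete for every fixed $\lambda\ge4$.

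**Keywords:** intensity modulated radiation therapy, multileaf collimator, network flows, minimum separation, NP-hardness

## 1 Introduction

Intensity modulated radiation therapy builds a nonuniform dose by superimposing uniform fields. Each field is cut out of the beam by a multileaf collimator (MLC), which has a left and a right leaf in every row. In the step-and-shoot mode the leaves rest during irradiation, so a plan is an integer combination of binary matrices, and the sum of the coefficients is its delivery time. An exact realization of the prescribed $m\times n$ fluence matrix may take too long, or may need fields so narrow that their dose is unreliable. One then looks for a nearby matrix that can be delivered well.

Engel and Kiesel [5] solved this approximation problem for independent rows. Many collimators couple the rows by the interleaf collision constraint (ICC). For these, Kalinowski and Kiesel [11] minimized the delivery time of an approximation. Kalinowski [10] minimized the total change for a given delivery time by a minimum cost flow, and named small or narrow fields as a subject for further study.

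Narrow openings are excluded by the minimum separation constraint of Kamath et al. [12]. Engelbeen, Fiorini and Kiesel [7] minimized the total change under this constraint when the rows are independent. For an arbitrary explicit list of fields, they gave an algorithm with additive error $O(\sqrt{mn\ln(mn)})$ per entry. Kiesel and Gauer [13] combined minimum separation with constraints that couple the rows, among them connectedness and a minimum overlap, and proposed heuristics.

Our main result is that the problem of [10], with minimum separation, minimum overlap, overtravel limits and connectedness added, can be solved up to one unit per entry without exceeding the delivery time. The required overlap must not exceed the required separation. We also show that, unless P = NP, an exact polynomial algorithm is impossible as soon as the minimum separation is two bixels. To our knowledge, no error bound independent of the matrix size was known for these constraints.

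Section 2 states the problem. Section 3 extends the exact flow formulation to a class of constraints and costs that contains the setting of [10] (Theorem 1). Section 4 proves the main result (Theorem 2), and Section 5 proves the hardness results (Theorems 3 and 4). Section 6 lists what remains open.

## 2 Problem formulation

For integers $k\le l$ we write $[k,l]=\{k,\dots,l\}$ and $[k]=[1,k]$. We put $x^+=\max\{x,0\}$. The input contains integer $m\times n$ matrices with $0\le\underline A\le A\le\overline A$ entrywise, and an integer $c\ge0$.

**Definition 1** (Feasible approximation). An integer matrix $B$ with $\underline A\le B\le\overline A$ is a *feasible approximation*. Its *cost* is
$$f(B)=\sum_{i=1}^m\sum_{j=1}^n f_{ij}(b_{ij}),$$
where the $f_{ij}$ are convex piecewise linear functions with integer breakpoints, given explicitly by rational data. The choice $f_{ij}(b)=|b-a_{ij}|$ gives the *total change* $TC(B)$.

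**Definition 2** (Shape). A *shape* is a sequence of intervals $I_i=[l_i,r_i]\subseteq[0,n]$, $i\in[m]$, that satisfies the ICC
$$I_i\cap I_{i+1}\ne\emptyset\qquad(i\in[m-1]).$$
The interval $I=[l,r]$ *exposes* the columns $j$ with $l<j\le r$ and has *width* $w(I)=r-l$. It is *open* if $l<r$ and *closed* if $l=r$. The *shape matrix* has $s_{ij}=1$ if $I_i$ exposes $j$, and $s_{ij}=0$ otherwise.

These are the shape matrices of [10], with $r_i$ decreased by one.

**Definition 3** (Decomposition). Let $\mathcal F$ be a family of shapes. An *$\mathcal F$-decomposition* of $B$ is a representation $B=\sum_t u_tS^{(t)}$ with positive integers $u_t$ and matrices $S^{(t)}$ of shapes in $\mathcal F$. Its *delivery time* is $DT=\sum_t u_t$. The empty sum is allowed.

We study the following problem.

**Approx($\mathcal F$).** Find a feasible approximation of minimum cost among those having an $\mathcal F$-decomposition with $DT\le c$, together with such a decomposition.

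An instance is *feasible* if such an approximation exists, and then $\mathrm{OPT}$ is the minimum cost. The problem Approx-MinTC of [10] is the case where $f=TC$ and $\mathcal F$ contains all shapes. Following [13], we consider these *field constraints*.

* **(F1) Minimum separation.** Every open row has width at least $\lambda$, where $\lambda\ge1$.
* **(F2) Minimum overlap.** If rows $i$ and $i+1$ are open, then $w(I_i\cap I_{i+1})\ge\omega$, where $0\le\omega\le\lambda$.
* **(F3) Overtravel.** $l_i\le l_{\max}$ and $r_i\ge r_{\min}$ for all $i$.
* **(F4) Connectedness and height.** The open rows are consecutive, and there are at least $h$ of them, where $h\in[m]$.

The parameters are integers, and suitable values make (F1)–(F3) void. Condition (F4) is optional, and we put $h=1$ when it is absent. The family of all shapes satisfying (F1) is denoted by $\mathcal F_\lambda$, so $\mathcal F_1$ contains all shapes.

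**Example 1.** The shapes $([0,2],[2,4],[4,6])$ and $([1,3],[3,3],[3,5])$ form an $\mathcal F_2$-decomposition of
$$\begin{pmatrix}1&2&1&0&0&0\\0&0&1&1&0&0\\0&0&0&1&2&1\end{pmatrix}$$
with $DT=2$. The open intervals of each row are forced by (F1). If all leaves moved from left to right in a decomposition with $DT=2$, then $[0,2]$ in row 1 would be paired with $[3,5]$ in row 3, and $[1,3]$ with $[4,6]$. Neither shape could be closed in row 2, although one must be. So the left-to-right plans used in [10] do not suffice under (F1).

## 3 An exact solution for constraints given by implications

For each leaf position $z\in\{l_1,r_1,\dots,l_m,r_m\}$ and each $j\in[n]$, consider the statement "$z<j$". Add a statement $Q$ that is always false and a statement $Z$ that is always true. We identify "$z<j$" with $Q$ for $j\le0$ and with $Z$ for $j>n$. This gives a set $V$ of $2mn+2$ statements.

In this section $\mathcal F$ is described by a list of *implications* $v\Rightarrow v'$ with $v,v'\in V$. Any inequality $z'\le z+d$ with integer $d$ is expressed by
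$$z<j\ \Rightarrow\ z'<j+d\qquad(j\in[n+1]).$$
We assume that the list contains the implications expressing $l_i\le r_i$ and the ICC, as well as
$$z<j\ \Rightarrow\ z<j+1\qquad(j\in[0,n]).\tag{1}$$

The list may also express overtravel limits, a maximum width, or the interleaf distance constraint of [6]. Another example is the tongue-and-groove constraint relative to $A$, see [9]. It asks for $s_{ij}\le s_{i'j}$ whenever $i'=i\pm1$ and $a_{ij}\le a_{i'j}$. Under the ICC, this inequality is equivalent to the two implications $l_i<j\Rightarrow l_{i'}<j$ and $r_{i'}<j\Rightarrow r_i<j$.

We use the counting variables of [10]. Given a decomposition, let $X_v$ be the sum of the coefficients of the shapes in which $v$ is true. Then
$$X_Q=0,\qquad X_Z\le c,\qquad X_v\le X_{v'}\ \text{ for each implication }v\Rightarrow v',\tag{2}$$
$$b_{ij}=X_{l_i<j}-X_{r_i<j}.\tag{3}$$

Conversely, let $X$ be an integer solution of (2). For $t=1,\dots,X_Z$, declare $v$ true if $X_v\ge t$. By (1), this determines all leaf positions. All implications hold, so we obtain a shape in $\mathcal F$. The statement $v$ is true in exactly $X_v$ of these shapes, so their sum is the matrix (3). Equal shapes can be merged by sorting the values $X_v$.

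On $[\underline a_{ij},\overline a_{ij}]$, the function $f_{ij}(b)$ is its minimum plus a nonnegative combination of terms $(b-\gamma)^+$ and $(\gamma-b)^+$ with integer $\gamma$. The bounds on $b_{ij}$ and the inequalities in (2) are terms of the same kind with coefficient $\infty$, where $\infty\cdot0=0$. Up to a constant, we therefore have to minimize
$$\sum_{e=(u,v)\in E}\kappa_e\,(X_v-X_u-\gamma_e)^+\tag{4}$$
over integer $X$ with $X_Q=0$. Here $E$ has one arc for each term, $\gamma_e\in\mathbb Z$ and $\kappa_e\in(0,\infty]$. This is a dual network flow problem in the sense of [1].

Give arc $e$ cost $\gamma_e$ and capacity $\kappa_e$. For each circulation $\phi$ within the capacities, (4) is at least
$$\sum_{e=(u,v)}\phi_e(X_v-X_u-\gamma_e)=-\sum_e\gamma_e\phi_e.\tag{5}$$
For a feasible instance, a minimum cost circulation $\phi$ therefore exists. Its residual network has no negative cycle. Every node is reachable from $Q$, through the arc $(Q,Z)$ and the arcs coming from (1).

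Let $X_v$ be the residual distance from $Q$ to $v$, which is an integer. Then $X_v-X_u\le\gamma_e$ if $\phi_e<\kappa_e$, and $X_v-X_u\ge\gamma_e$ if $\phi_e>0$. Hence (4) equals (5), and $X$ is optimal. This gives our first result.

**Theorem 1.** *If $\mathcal F$ is given by a list of implications, then every feasible instance of Approx($\mathcal F$) is solved by one minimum cost circulation and one shortest path computation. The network has $2mn+2$ nodes and $O(mn+q)$ arcs, where $q$ is the total number of implications and breakpoints.*

For $q=O(mn)$, Orlin's algorithm [15] gives the running time $O((mn)^2\log^2(mn))$, which [10] obtains for the ICC and total change alone. For polynomially bounded integer data, the randomized algorithm of [4] gives $(mn+q)^{1+o(1)}$.

## 4 A solution up to one unit for the field constraints

Now let $\mathcal F$ be defined by the field constraints, and let the instance be feasible. We compute a fractional plan, remove nested openings, and then widen the openings just enough to make an integer plan possible.

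**The network.** We represent shapes by paths in a layered digraph, following Boland, Hamacher and Lenzen [3]. There are a source $Q$, a sink $Z$, and one layer for each row. A node of a layer is an interval satisfying (F1) and (F3), together with a *state*. Nodes in consecutive layers are joined by an arc if their intervals satisfy the ICC and (F2), and their states are compatible.

Without (F4) there is a single state. Then $Q$ is joined to the whole first layer, and the whole last layer is joined to $Z$.

With (F4), a closed node has state *above* or *below*. An open node has a state $t\in[h]$, which counts the open rows so far, up to $h$. The compatible transitions are
$$\text{above}\to\text{above},\quad\text{above}\to1,\quad t\to\min\{t+1,h\},\quad h\to\text{below},\quad\text{below}\to\text{below}.$$
The source has state above, the sink has state below, and their arcs depend only on states.

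In both cases the $Q$–$Z$ paths correspond to the shapes in $\mathcal F$. A *class* is the set of open nodes with a given layer and state, so each layer has at most $h$ classes. Within a class we identify nodes with intervals. Each class has the following two properties.

* **(P1)** If $I$ is in the class and $I\subseteq J\subseteq[0,n]$, then $J$ is in the class, and every neighbour of $I$ is a neighbour of $J$.
* **(P2)** If $[l,r]$ and $[l',r']$ are in the class, with $l<l'$ and $r'<r$, then every neighbour of $[l,r]$ is a neighbour of $[l,r']$ or of $[l',r]$.

Property (P1) holds because widening an open row violates no constraint. Property (P2) is clear for the neighbours $Q$ and $Z$. For a neighbour with interval $H$, put $d=\omega$ if $H$ is open and $d=0$ otherwise. Then $H\cap[l,r]$ contains some interval $[p,p+d]$. If $p+d\le r'$, this interval lies in $[l,r']$. Otherwise $p>r'-d\ge r'-\lambda\ge l'$, and it lies in $[l',r]$.

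**The fractional plan.** For a real $Q$–$Z$ flow $x$, let $x(v)$ be the throughput of node $v$. Let $b_{ij}(x)$ be the total throughput of the nodes in layer $i$ that expose column $j$. We solve the linear program
$$\min\{f(B(x)):\ x\text{ has value at most }c,\ \ \underline A\le B(x)\le\overline A\}.\tag{6}$$
Its optimal fluence $B^*$ satisfies $f(B^*)\le\mathrm{OPT}$. By a second linear program, we choose among the flows of value at most $c$ with $B(x)=B^*$ one that minimizes
$$\Phi(x)=\sum_{v\text{ open}}x(v)\,w(v)^2.$$
Call a node *used* if it has positive throughput in this flow.

**Lemma 1.** *No class contains used intervals $[l,r]$ and $[l',r']$ with $l<l'$ and $r'<r$.*

*Proof.* Suppose otherwise. Choose paths $u\to[l,r]\to v$ and $u'\to[l',r']\to v'$ whose arcs all carry flow at least $\varepsilon>0$. Put $J=[l,r']$ and $J'=[l',r]$. By (P1), these nodes exist, and $u'$ and $v'$ are adjacent to both. By (P2), each of $u$ and $v$ is adjacent to at least one of them.

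Remove $\varepsilon$ units from both paths. Send $\varepsilon$ units from $u$ to an adjacent node in $\{J,J'\}$, and from $u'$ to the other one. Connect $J$ and $J'$ to $v$ and $v'$ in the same way. The result is a flow with the same value and the same fluence. But $\Phi$ has decreased by $2\varepsilon(l'-l)(r-r')>0$, a contradiction. ∎

**Rounding.** Fix a class. A *block* is a maximal set of consecutive columns each of which is exposed by a used interval of the class. Every used interval of the class belongs to exactly one block.

By Lemma 1, the used intervals of a block can be ordered so that both endpoints are nondecreasing. In this order, assign to them consecutive real segments $(\,\cdot\,,\cdot\,]$ whose lengths are their throughputs, starting at $0$. These segments partition a real interval $(0,\mu]$. Let $I(t)=[l(t),r(t)]$ be the interval whose segment contains $t$.

For each column $j$ of the block there are numbers $0\le R_j<L_j\le\mu$ such that
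$$l(t)<j\iff t\le L_j,\qquad r(t)<j\iff t\le R_j.\tag{7}$$
The class contributes $y_j=L_j-R_j$ to the fluence in column $j$.

Choose a shift $\theta\in(0,1]$ for the block, and call the points of $\theta+\mathbb Z$ *marks*. Let $\nu_j$ be the number of marks in $(R_j,L_j]$. Then
$$\nu_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\},\qquad\int_0^1\nu_j\,d\theta=y_j.\tag{8}$$

**Lemma 2.** *For any rational shifts, an integer $Q$–$Z$ flow of value at most $c$ with the following properties can be found in polynomial time. Each class contributes nothing outside its blocks. Its contribution $y'_j$ to a column $j$ of a block satisfies*
$$\nu_j-1\le y'_j\le\nu_j+1.$$
*If the shift of the block is $1$, then also $y'_j\ge\nu_j$.*

*Proof.* The *pieces* of a block are the nonempty sets $(0,\mu]\cap(t-1,t]$, where $t$ is a mark. A piece is *full* if it has length one. The *hull* of a piece $P$ is the smallest interval containing $I(t)$ for all $t\in P$. It exposes only columns of the block.

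By (7), the hull exposes $j$ if and only if $P$ contains a point $t\le L_j$ and a point $t'>R_j$. Since $P$ is a real interval and $R_j<L_j$, this means:
$$\text{the hull of $P$ exposes }j\iff P\cap(R_j,L_j]\ne\emptyset.\tag{9}$$

We move the flow from the used intervals to the hulls. For a used open node $v$ and a node $J$ of its class, let $\pi_v(J)$ be the fraction of the segment of $v$ that lies in pieces with hull $J$. For every other node $v$, let $\pi_v$ be concentrated on $v$. Define
$$\tilde x(u',v')=\sum_{(u,v)}x(u,v)\,\pi_u(u')\,\pi_v(v').$$
Applying (P1) at each end of an arc shows that $\tilde x$ is supported on arcs of the network. At an inner node $J$, both inflow and outflow equal $\sum_v x(v)\pi_v(J)$. So $\tilde x$ is a flow, and it has the same value as $x$.

The throughput of an open node $J$ is now the total length of the pieces with hull $J$. It is at least the number of full pieces with hull $J$, and at most the number of all pieces with hull $J$. These bounds and $c$ are integers. By flow integrality [2], there is an integer flow of value at most $c$ within the same bounds, and a maximum flow computation finds it.

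The bounds can be computed without listing the pieces. If a block has $p$ used intervals, at most $p-1$ pieces meet more than one segment. The pieces inside a single segment all have the same hull and are counted by rounding its endpoints.

At most $\nu_j+1$ pieces meet $(R_j,L_j]$, so (9) gives $y'_j\le\nu_j+1$. Any two consecutive marks in $(R_j,L_j]$ bound a full piece that meets this interval, so $y'_j\ge\nu_j-1$. If $\theta=1$, then every mark in $(R_j,L_j]$ is the right end of a full piece, and $y'_j\ge\nu_j$. ∎

A path decomposition of the integer flow is an $\mathcal F$-decomposition, with $DT\le c$, of a matrix $B'$. This matrix vanishes wherever $B^*$ does. It remains to choose the shifts.

Suppose first that $h=1$, so that $y_j=b^*_{ij}$ in row $i$. Put $b_{ij}=\nu_j$ on the blocks, and $b_{ij}=b^*_{ij}=0$ elsewhere. By (8), $B$ is a feasible approximation. Since $f_{ij}$ is linear between consecutive integers, (8) also gives
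$$\int_0^1\sum_j f_{ij}(\nu_j)\,d\theta=\sum_j f_{ij}(b^*_{ij}),$$
where $j$ runs over a block. Choosing the cheapest shift in every block therefore yields $f(B)\le f(B^*)$. As $\nu_j=\lfloor L_j-\theta\rfloor-\lfloor R_j-\theta\rfloor$, it suffices to try the shifts that are congruent modulo $1$ to some $L_j$ or $R_j$. By Lemma 2, $|b'_{ij}-b_{ij}|\le1$. If we take $\theta=1$ in every block instead, we obtain $\underline a_{ij}\le b'_{ij}\le\overline a_{ij}+1$.

For general $h$, take any shifts. Each class has $|y'_j-y_j|<2$, so $|b'_{ij}-b^*_{ij}|<2h$. Let $b_{ij}$ be the cheaper of $\lfloor b^*_{ij}\rfloor$ and $\lceil b^*_{ij}\rceil$. Then $B$ is a feasible approximation with $f(B)\le f(B^*)$, and the integer $|b'_{ij}-b_{ij}|$ is less than $2h+1$. We have established the main result.

**Theorem 2.** *Let $\mathcal F$ consist of the shapes satisfying (F1)–(F3), and optionally (F4), with the parameters part of the input. For every feasible instance of Approx($\mathcal F$), one can compute in polynomial time a feasible approximation $B$ with $f(B)\le\mathrm{OPT}$, and an $\mathcal F$-decomposition with $DT\le c$ of a matrix $B'$, such that for all $i,j$*
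$$|b'_{ij}-b_{ij}|\le\begin{cases}1&\text{if }h=1,\\2h&\text{if }h>1,\end{cases}$$
*and $b'_{ij}=0$ whenever $\overline a_{ij}=0$.*

*For $h=1$ one can also compute in polynomial time an $\mathcal F$-decomposition with $DT\le c$ of a matrix $B''$ with $\underline a_{ij}\le b''_{ij}\le\overline a_{ij}+1$ for all $i,j$.*

For $f=TC$ and $h=1$ we get $TC(B')\le\mathrm{OPT}+mn$. We also get $TC(B'')\le\mathrm{OPT}+2mn$, because $|b''_{ij}-b^*_{ij}|<2$. The problem called ASS in [13] is the case with (F4), $\omega=\lambda$ and $f=TC$, with bounds and delivery time so generous that they are irrelevant. For it, Theorem 2 guarantees total change at most $\mathrm{OPT}+2hmn$.

**Example 2.** Let $\lambda=2$, and let a block use $[0,2]$, $[1,3]$ and $[2,4]$ with throughputs $\frac12,1,\frac12$. Its fluence is $(\frac12,\frac32,\frac32,\frac12)$. For $\theta=1$ we have $\nu=(0,1,2,1)$. The pieces $(0,1]$ and $(1,2]$ have hulls $[0,3]$ and $[1,4]$, so the delivered row is $(1,2,2,1)$.

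The algorithm needs two linear programs, one maximum flow and one path decomposition, all on a network with $O(hmn^4)$ arcs.

## 5 Hardness results

We show that the error in Theorem 2 is already needed for $\mathcal F_\lambda$. Both reductions start from the following NP-complete problem [14].

**Set Splitting.** Given three-element sets $C_1,\dots,C_K\subseteq[N]$, is there a set $Y\subseteq[N]$ such that every $C_k$ meets both $Y$ and its complement?

**Tokens.** By repeating shapes and adding completely closed ones, we may assume that a decomposition consists of exactly $c$ shapes with coefficient one. For each shape choose positions $p_0,\dots,p_m$ with $p_{i-1},p_i\in I_i$. This is possible by the ICC. We regard the shape as a *token* that moves from $p_{i-1}$ to $p_i$ in row $i$, and we read the rows as successive times.

Conversely, suppose that in every row each token is given an interval, closed or of width at least $\lambda$, that contains its old and its new position. Then the tokens define shapes in $\mathcal F_\lambda$.

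We will take $c=M(n+1)$ for a suitable integer $M$. At any time, put
$$g(j)=Mj-\#\{\text{tokens at positions less than }j\}\qquad(j\in[0,n+1]).$$
Then $g(0)=g(n+1)=0$, and position $p$ holds $M+g(p)-g(p+1)$ tokens. A token crossing column $j$ to the right raises $g(j)$ by one, and a token crossing it to the left lowers $g(j)$ by one. Hence row $i$ changes $g(j)$ by at most $b_{ij}$.

**Tests.** Let $s,s'\in[0,n+1]$ with $s'-s>\lambda$, and let $|\delta|\le M$. The *test row*
$$\langle g(s)\ge g(s')+\delta\rangle$$
has entry $M(s'-s)+\delta$ in the columns $s<j<s'$ and entry $0$ elsewhere, in each of $\underline A$, $A$ and $\overline A$. It can change $g(j)$ only for $s<j<s'$.

Its open intervals lie in $[s,s'-1]$, which holds $M(s'-s)+g(s)-g(s')$ tokens. So the row can be delivered only if the displayed inequality holds. If the inequality holds, the row can be delivered without moving any token: give the required number of tokens the interval $[s,s'-1]$ and close all others.

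**Minimizing the total change.** Let $\lambda\ge2$, and put
$$P=28K+1,\qquad n=(2P-1)\lambda+1,\qquad M=N+2,\qquad T=NP.$$
Call column $q\lambda+1$ the *free column of index $q$*, for $q\in[0,2P-1]$. A *variable row* has $\underline a=a=0$ and $\overline a=1$ in the free columns, and $\underline a=a=\overline a=1$ elsewhere.

List each triple twice, by putting $C_{K+k}=C_k$. For $k\in[2K]$ and $e\in[0,6]$ define the *special column*
$$s_{k,e}=4\lambda\,(7(k-1)+e+1)+\begin{cases}0&e\text{ even},\\1&e\text{ odd},\ k\le K,\\\lambda+1&e\text{ odd},\ k>K.\end{cases}$$
Special columns are more than $2\lambda$ apart. For even $e$ they are not free. For odd $e$ they are free, of even index if $k\le K$ and of odd index if $k>K$. Put $s_{0,0}=0$. The rows of the instance are as follows.

1. The tests $\langle g(s_{k-1,0})\ge g(s_{k,0})\rangle$ for $k\in[2K]$.
2. For $v=1,\dots,N$, a variable row for $v$. For each $(k,e)$ such that $v$ is the $e$-th smallest element of $C_k$, this row is preceded by
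$$\langle g(s_{k,2e-2})\ge g(s_{k,2e-1})+v-1\rangle$$
and followed by
$$\langle g(s_{k,2e-1})\ge g(s_{k,2e})-v\rangle.$$
3. The tests $\langle g(s_{k,6})\ge g(s_{k+1,6})\rangle$ for $k\in[2K-1]$, and $\langle g(s_{2K,6})\ge g(n+1)+N+1\rangle$.

We claim that this instance has a solution with $TC\le T$ if and only if a splitting set exists.

*From a solution to a splitting set.* In a variable row, two consecutive free entries cannot both be zero, since they would enclose a run of only $\lambda-1$ ones. So each of the $P$ pairs of indices $(2p,2p+1)$ contains a one. If $TC\le T$, each pair contains exactly one. A one at index $2p$ then forces a zero at $2p+1$, a one at $2p+2$, and so on. Thus
$$\text{a one at an even index forces zeros at all larger odd indices.}\tag{10}$$

Part 1 gives $g(s_{k,0})\le0$ at the start of part 2, and part 3 gives $g(s_{k,6})\ge N+1$ at its end. The tests in part 2 expose no special column.

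Fix $k$, and let $v_1<v_2<v_3$ be the elements of $C_k$. Suppose that for each $e\in[3]$ the variable row for $v_e$ has a zero in column $s_{k,2e-1}$. Just before the row for $v_1$ we have $g(s_{k,0})\le v_1-1$. In general, if $g(s_{k,2e-2})\le v_e-1$ just before the row for $v_e$, then the preceding test gives $g(s_{k,2e-1})\le0$. The zero entry preserves this, and the following test gives $g(s_{k,2e})\le v_e$. Every further variable row raises $g(s_{k,2e})$ by at most one. By induction, $g(s_{k,6})\le N$ at the end of part 2, a contradiction.

So for each $k$ one of these three entries is a one. Let $Y$ consist of those $v$ whose row has a one in a free column of even index to the left of $s_{K+1,0}$. The first copy of each triple shows that it meets $Y$. By (10), the second copy shows that it meets the complement.

*From a splitting set to a solution.* Given $Y$, put ones in the free columns of even index if $v\in Y$, and in those of odd index otherwise. Then $TC=T$. Every run of ones in a variable row has length $\lambda$ or $2\lambda-1$. It is therefore an admissible opening and contains at most one special column.

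For each $k$ choose $e_k\in[3]$ such that the row of the $e_k$-th element of $C_k$ has a one in column $s_{k,2e_k-1}$. Start with $g(s_{k,e})=1$ for $e\ge2e_k$, and $g=0$ elsewhere. In every variable row, move one token by one step to the right across each $s_{k,e}$ with even $e$. In the row of the chosen element of $C_k$, do the same at $s_{k,2e_k-1}$. Runs without a move are exposed by a resting token.

Throughout, $0\le g\le N+1$, so every position holds a token and these moves are possible. After $v$ variable rows, $g(s_{k,2e})$ equals $v$ for $e<e_k$ and $v+1$ for $e\ge e_k$. The value $g(s_{k,2e-1})$ is $0$ for $e<e_k$, is $1$ for $e>e_k$, and changes from $0$ to $1$ in the chosen row for $e=e_k$. Hence every test holds with equality. This proves the claim.

*Repetition.* Fix $\varepsilon\in(0,1)$. Stack $\rho$ copies of the instance, separated by rows whose entries are all fixed to $c$. In a separating row every token can move anywhere. Choose $\rho$, polynomial in $N$ and $K$, so large that the resulting $m\times n$ instance has $(mn)^{1-\varepsilon}<\rho/(T+1)$. If a splitting set exists, then $\mathrm{OPT}\le\rho T$.

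Suppose that, in this case, $B$ and $B'$ are as in Theorem 2 and differ in at most $(mn)^{1-\varepsilon}$ entries. Then they agree on more than $\rho T/(T+1)$ copies. One of these copies has total change at most $T$, and it yields a splitting set. Running a polynomial algorithm for such pairs up to its time bound and checking the output would thus decide Set Splitting. All numbers in the construction are polynomially bounded, so we obtain the following.

**Theorem 3.** *For every fixed $\lambda\ge2$, Approx($\mathcal F_\lambda$) with $f=TC$ is strongly NP-hard, even if $\overline a_{ij}-\underline a_{ij}\le1$ for all $i,j$. For any fixed $\varepsilon\in(0,1)$, unless P = NP, no polynomial algorithm computes $B$ and $B'$ as in Theorem 2 for this problem so that they differ in at most $(mn)^{1-\varepsilon}$ entries.*

**Deciding feasibility.** Now let $\lambda\ge4$. We construct an instance with $\underline A=A=\overline A$. Put
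$$n+1=(3N+7)(\lambda+1),\qquad M=20K.$$
The special columns are now the multiples of $\lambda+1$. For $v\in[0,N+1]$, denote the values of $g$ in the columns $(3v+1)(\lambda+1)$, $(3v+2)(\lambda+1)$ and $(3v+3)(\lambda+1)$ by $\alpha_v$, $\eta_v$ and $\beta_v$.

The *switch row* $W_v$ has entry $2$ from the column of $\alpha_v$ to the column of $\beta_v$, inclusive, and $0$ elsewhere. Put
$$\xi_v=\eta_v-2\cdot(\text{number of rows $W_v$ so far}).$$

The support of $W_v$ has $2\lambda+3<3\lambda$ columns. Every opening in it therefore exposes the $\lambda$-th or the $2\lambda$-th of these columns, so at most four tokens are open. Write $\Delta$ for the change caused by the row. A token crosses consecutive special columns, all in one direction, so it contributes at most $1$ to $-\Delta\alpha_v+\Delta\eta_v-\Delta\beta_v$. This sum is thus at most $4$. Together with $\Delta\eta_v\le2$, we get
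$$\Delta\xi_v\le0,\qquad\Delta\alpha_v+\Delta\beta_v\ge\Delta\xi_v-2.\tag{11}$$

Conversely, if every position holds at least four tokens, then $W_v$ can realize any integer changes with
$$\Delta\xi_v=0,\qquad\Delta\alpha_v\le0,\qquad\Delta\beta_v\le0,\qquad\Delta\alpha_v+\Delta\beta_v\ge-2.\tag{12}$$
To see this, write $W_v$ as two runs of ones. Cut each run immediately to the left or to the right of the middle column. Both parts have width greater than $\lambda$. The part containing the middle column moves a token one step to the right across it. The other part may move a token one step to the left across the column of $\alpha_v$ or of $\beta_v$, depending on the cut.

The *reset row* has entry $2$ in the $\lambda$ columns starting at the column of each of $\alpha_1,\dots,\alpha_{N+1},\beta_0,\dots,\beta_N$, and $0$ elsewhere. It can change each of these values by up to $2$, and it exposes no other special column.

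Since $\eta_v-\xi_v$ is known in each row, we may write tests in terms of $\xi_v$. A side of a test that is a constant refers to $g(0)=0$ on the left and to $g(n+1)=0$ on the right. For $v\in[N]$, the *transfer* $U_v$ consists of the four rows
$$\langle\alpha_v\ge\xi_v+1\rangle,\quad W_v,\quad\langle\xi_v\ge\beta_v+1\rangle,\quad\langle\beta_{v-1}\ge\alpha_v\rangle.$$
Denote the values after the transfer by primes. The tests and (11) give
$$\beta'_{v-1}\ge\alpha'_v\ge(\xi_v+1)+(\xi'_v-\xi_v)-2-(\beta'_v-\beta_v)\ge\beta_v.\tag{13}$$
So a transfer carries a lower bound from $\beta_v$ to $\beta_{v-1}$, whatever the value of $\xi_v$.

The matrix consists of four parts. Empty sequences of transfers are omitted.

1. The tests $\langle0\ge\xi_0\rangle$ and $\langle\xi_0\ge\xi_{N+1}\rangle$.
2. For $k=1,\dots,K$: first $\langle\alpha_0\ge\xi_0+1-k\rangle$; then, for each $v\in C_k$, the *round*
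$$\text{reset},\ \ \langle\beta_{v-1}\ge\xi_v\rangle,\ \ U_{v-1},\dots,U_1,\ \ W_0,\ \ \langle\xi_0\ge\beta_0+1\rangle;$$
finally $\langle0\ge\alpha_0+k\rangle$.
3. For $k=1,\dots,K$: first $\langle\beta_{N+1}\ge1-k\rangle$; then, for each $v\in C_k$, the round
$$\text{reset},\ \ \langle\alpha_{N+1}\ge\xi_{N+1}+2\rangle,\ \ W_{N+1},\ \ \langle\beta_N\ge\alpha_{N+1}\rangle,\ \ U_N,\dots,U_{v+1},\ \ \langle\xi_v\ge\beta_v\rangle;$$
finally $\langle\xi_{N+1}\ge\beta_{N+1}+k\rangle$.
4. The tests $\langle\xi_0\ge\xi_{N+1}\rangle$ and $\langle\xi_{N+1}\ge0\rangle$.

*From a decomposition to a splitting set.* During parts 2 and 3, the column of $\eta_v$ is exposed only in the rows $W_v$. By (11), every $\xi_v$ is nonincreasing there. Parts 1 and 4 then force $\xi_0=\xi_{N+1}=0$ throughout parts 2 and 3. Let $Y$ be the set of $v\in[N]$ with $\xi_v\ge1$ at the end of part 2.

Consider a round for $v$ in part 2, and let $\sigma$ be the value of $\xi_v$ during it. By (13), $\beta_0\ge\sigma$ before $W_0$. After $W_0$ we have $\beta_0\le-1$, so (11) gives $\Delta\alpha_0\ge\sigma-1$. During the three rounds for $C_k$, the value $\alpha_0$ falls from at least $1-k$ to at most $-k$, and it changes only in $W_0$. So $\sigma\le0$ in one of these rounds. By monotonicity, the corresponding $v$ is not in $Y$.

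Now consider a round for $v$ in part 3, again with $\sigma=\xi_v$. Before $W_{N+1}$ we have $\alpha_{N+1}\ge2$. By (13), $\alpha_{N+1}\le\sigma$ after it. So (11) gives $\Delta\beta_{N+1}\ge-\sigma$. Since $\beta_{N+1}$ must fall during the rounds for $C_k$, one of them has $\sigma\ge1$. By monotonicity, the corresponding $v$ is in $Y$. Hence $Y$ is a splitting set.

*From a splitting set to a decomposition.* Start with $\xi_v=1$ for $v\in Y$ and $g=0$ elsewhere, and keep every $\xi_v$ constant. In a round for $v$, put $\sigma=\xi_v$, and use the reset row to set
$$\beta_0=\dots=\beta_N=\sigma,\qquad\alpha_u=\xi_u+1\ \ (u\in[N]),\qquad\alpha_{N+1}=2.$$
The switch rows act as follows.

* In $U_u$, lower $\alpha_u$ to $\sigma$ and $\beta_u$ to $\xi_u-1$. The two decrements are nonnegative and sum to $2$.
* In $W_0$, lower $\beta_0$ to $-1$. For each triple, also lower $\alpha_0$ by one in a single round with $\sigma=0$.
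* In $W_{N+1}$, lower $\alpha_{N+1}$ to $\sigma$. For each triple, also lower $\beta_{N+1}$ by one in a single round with $\sigma=1$.

These changes satisfy (12), and all tests hold. The values that are reset stay in $[0,2]$ for the $\alpha_u$ and in $[-1,1]$ for the $\beta_u$, so the resets are possible.

Each $W_v$ occurs at most $6K$ times. Hence $|g|\le12K+1$ on the special columns, while $g=0$ on the others. Every position thus holds at least four tokens, and every test has $|\delta|\le13K+2\le M$.

All numbers are polynomially bounded. An integer flow in the network of Section 4 is a certificate of polynomial size. This proves the last result.

**Theorem 4.** *For every fixed $\lambda\ge4$, it is strongly NP-complete to decide whether a given matrix $A$ has an $\mathcal F_\lambda$-decomposition with $DT\le c$.*

For $\lambda\ge4$ this has two consequences, unless P = NP. First, the bound $\overline a_{ij}+1$ for $B''$ in Theorem 2 cannot be lowered to $\overline a_{ij}$. Second, the total change cannot be approximated within any factor, because with $\underline A=0$ and $\overline A=A$ it is NP-hard to decide whether $\mathrm{OPT}=0$.

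## 6 Summary and discussion

The flow formulation of [10] remains exact for convex piecewise linear costs and for all constraints given by implications. Minimum separation behaves differently. Assuming P ≠ NP, the problem Approx($\mathcal F_\lambda$) is polynomial exactly for $\lambda=1$, although the ICC [10] and minimum separation [7] are each tractable alone. For $\lambda\ge2$, one unit per bixel is both necessary and sufficient, and the same unit also pays for overlap, overtravel and connectedness.

The guarantees are worst-case bounds, and we have made no computational tests. Three questions are left open.

1. Can feasibility be decided in polynomial time for $\lambda\in\{2,3\}$? Our switch row needs $\lambda\ge4$.
2. Can the error $2h$ for a minimum field height $h>1$ be replaced by an absolute constant?
3. Does a similar bound hold under the minimum vertical gap constraint of [13]? That constraint is not preserved by widening a single row, so property (P1) fails.
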